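# Local Private Information Retrieval on Regular Triangle-Free Multigraphs: Exact Linear Capacity for Two and Three Parallel Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In local private information retrieval (PIR), the requested index is hidden only from the servers that store the requested message. We study systems whose servers are the vertices of a $d$-regular triangle-free graph, with $r$ messages on every edge. The known multigraph schemes attain a simple-graph rate divided by $2-2^{1-r}$, and we ask how far this product rate can be improved. For linear schemes, we find the exact capacity when $r\le 3$ or $d\le 10$. In the remaining cases, our bounds differ by at most $1.25\%$. For $r\in\{2,3\}$, the product rate is optimal among linear schemes if and only if $d\le 10$. For arbitrary, possibly nonlinear, schemes, we show that the optimal download per message symbol is within an additive $5$ of $2\sqrt{2d}$ for $r=2$, and of $(2+\sqrt2)\sqrt d$ for $r=3$.

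## I. Introduction

Private information retrieval (PIR) [1] allows a user to obtain one message from a set of servers without revealing its index to any one of them. The capacity is the largest number of desired symbols obtained per downloaded symbol. When two servers hold the same $r$ messages, it equals $1/c_r$, where $c_r=2-2^{1-r}$ [2]. Partial replication is commonly described by a graph whose vertices are servers and whose edges are messages [3]–[5], or by an $r$-multigraph, in which adjacent servers share $r$ messages [6].

Meel, Nomeir and Ulukus [7] introduced *local PIR*, where a server must be unable to distinguish only among the requests for messages that it stores. On edge-transitive graphs of degree $d$, they achieve the rate $1/\kappa(d)$, where
$$\kappa(a)=\min_{t\in\{1,2,\dots\}}\Big(\frac at+t-1\Big).\tag{1}$$
They prove converses for cycles and paths. The extended version [8] gives two schemes for $r$-multigraphs, each attaining its simple-graph rate divided by $c_r$, along with upper bounds for cyclic and path multigraphs. Other privacy patterns are studied in [9]. The natural benchmark on a $d$-regular graph is therefore $1/(c_r\kappa(d))$, which we call the *product rate*.

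In this work, we give schemes that beat the product rate on regular graphs, and we bound the possible gain when the graph is also triangle-free. This class contains the balanced complete bipartite graphs, the hypercubes and the Petersen graph. The gain arises because a server's answer must serve every request, whereas the interference in it has to be cancelled only for the request actually made. For linear schemes, our bounds meet when $r\le3$ or $d\le10$. For arbitrary schemes and $r\le 3$, they determine the download per message symbol up to an additive constant.

Our schemes use the sums and interference cancellation of [7]. One of their two-server components is, after a change of basis, a corner point of [10]. Our recursion over the messages follows [2]. The single-server part of the converse is close to exact repair of one storage node from all the others, whose tradeoff is known for linear codes [11]–[13] and, recently, for all codes [14]. Those tradeoffs concern a common bandwidth for repairing whole nodes. Here, different parts of an answer are used by different fractions of the requests, so we prove bounds that charge each part separately. For this, we borrow minimal polynomial bases [15], the idea of a Harder–Narasimhan filtration [16], and conditional resampling [17], [18].

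## II. Problem Formulation

Let $G=(V,E)$ be a simple $d$-regular graph, with $d\ge1$. In the system $G^{(r)}$, each edge $e$ carries a *bundle* $\mathbf W_e=(W_{e,1},\dots,W_{e,r})$, which is stored at both ends of $e$. All messages are independent and uniform on $\mathbb F_q^L$, and entropies are in $q$-ary units.

The request $\theta=(e,k)$ is uniform on $E\times[r]$. The user sends a discrete query $Q_n^{[\theta]}$ to server $n$. The collection $\mathcal Q$ of all queries is independent of the messages. The answer $A_n^{[\theta]}$ is a fixed function of the received query and the bundles at server $n$. We require the following.

- *Local privacy:* the law of $Q_n^{[(e,k)]}$ is the same for all $e\ni n$ and all $k\in[r]$.
- *Decodability:* $H\big(W_\theta\mid (A_n^{[\theta]})_{n\in V},\mathcal Q\big)=0$ for every request $\theta$.

The download per message symbol is
$$\bar D=\frac1{r|E|L}\sum_{\theta}\sum_{n\in V}H(A_n^{[\theta]}),$$
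and the capacity $C(G^{(r)})$ is the supremum of $1/\bar D$ over all schemes and all $L$.

A scheme is *linear* if, for every query value, the answer is an $\mathbb F_q$-linear function of the stored symbols. The queries may still be random, and $L$ is arbitrary. The supremum over linear schemes is denoted by $C_{\rm lin}(G^{(r)})$. All our results hold for every $q$.

## III. Motivating Examples

Both examples use the complete bipartite graph $\mathbf K_{72,72}$, for which $\kappa(72)=16$.

**Example 1 (Two parallel edges).** Let $L=1$, and let edge $e$ carry $(a_e,b_e)$. Each left server divides its edges into 6 groups of 12. Whenever one of its messages is requested, it returns $\sum a_e$ and $\sum b_e$ for every group, which is 12 symbols. The right end of the requested edge is not contacted. To obtain $a_e$, the user downloads the other 11 $a$-symbols in the group of $e$ from the right servers that store them. The $b$-sums are ignored. The rate is $1/23$, while the product rate is $1/24$.

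**Example 2 (Three parallel edges).** Let $L=2$. On each edge, the user randomly and independently orders the symbols of the three messages as $(a,a')$, $(b,b')$ and $(c,c')$. The left server forms two *blocks*, $(a+b+c)$ and $(a,b)$, and the right server forms one. Table I shows that one linear combination of each block suffices for decoding.

| request | left block $(a+b+c)$ | left block $(a,b)$ | right block |
|---|---|---|---|
| $k=1$ | $a+b+c$ | $a$ | $a'+b+c$ |
| $k=2$ | $a+b+c$ | $b$ | $a+b'+c$ |
| $k=3$ | $a+b+c$ | $a+b$ | $a+b+c'$ |

*Table I: The combination needed from each block.*

Each kind of one-symbol block is summed over groups of 9 edges, which costs 8 sums and 8 cancelling symbols. The two-symbol blocks are summed over groups of 12 edges, which costs $12+11$ symbols. Note that for $k=3$, a neighbor cancels its part of $a+b$ with a single symbol. The rate is $2/55$, while the product rate is $2/56$.

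## IV. Main Results

Since $a/t+t-1=2\sqrt a-1+(t-\sqrt a)^2/t$, taking $t$ nearest to $\sqrt a$ gives
$$2\sqrt a-1\le\kappa(a)\le2\s\sqrt a-\tfrac34,\qquad a\ge1.\tag{2}$$
We use two sequences, which for $r\ge3$ obey the same recursion as $c_r$:
$$T_1=\kappa(d),\quad T_2=\min\{\kappa(2d),\tfrac32\kappa(d)\},\quad T_r=\kappa(d)+\tfrac12T_{r-1},$$
$$\gamma_1=1,\quad\gamma_2=\sqrt2,\quad\gamma_r=1+\tfrac12\gamma_{r-1}.$$

**Theorem 1.** *For every $d$-regular graph $G$, linear schemes on $G^{(r)}$ achieve*

1. *$\bar D\le c_r\kappa(d)$;*
2. *$\bar D\le\kappa(rd)$, if $r\le d+1$;*
3. *$\bar D\le\kappa(d)+\frac12\kappa((r-1)d)$, if $2\le r\le d+2$.*

The first part is the product rate. The proof of Theorem 1 is in Section V.

**Theorem 2.** *For every $d$-regular triangle-free graph $G$ and every $r$,*
$$C_{\rm lin}(G^{(r)})\le 1/T_r,$$
*with equality if $r\le3$ or $d\le10$.*

**Corollary 1.** *Let $G$ be $d$-regular and triangle-free.*

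1. *If $d\le10$, then $C_{\rm lin}(G^{(r)})$ equals the product rate for every $r$.*
2. *If $d\ge11$, then*
$$C_{\rm lin}(G^{(2)})=\frac1{\kappa(2d)},\qquad C_{\rm lin}(G^{(3)})=\frac1{\kappa(d)+\frac12\kappa(2d)},$$
*and both strictly exceed the corresponding product rates.*
3. *If $r\ge4$, then $C_{\rm lin}(G^{(r)})$ exceeds the product rate by a factor of at most $1+2^{-r}/5\le1.0125$.*

The converse in Theorem 2 is proved in Section VI. The equality cases and Corollary 1 are verified in Appendix C. The next result places no restriction on the scheme.

**Theorem 3.** *For every $d$-regular triangle-free graph $G$ and every $r$,*
$$\frac1{C(G^{(r)})}\ge2\gamma_r\sqrt d-5.$$
*Moreover, $1/C(G^{(r)})\le2\gamma_r\sqrt d$ for $r\le3$, and $1/C(G^{(r)})\le2c_r\sqrt d$ for all $r$.*

The upper bounds on $1/C$ follow from Theorem 1 and (2). The lower bound is proved in Section VI.

**Corollary 2.** *Along any sequence of $d$-regular triangle-free graphs with $d\to\infty$,*
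$$\frac{C(G^{(2)})}{C(G^{(1)})}\to\frac1{\sqrt2},\qquad \frac{C(G^{(3)})}{C(G^{(1)})}\to2-\sqrt2,$$
*whereas $1/c_2=2/3$ and $1/c_3=4/7$. If also $r\to\infty$, then $C(G^{(r)})\sim1/(4\sqrt d)$.*

**Remark 1.** We do not determine the exact linear capacity when $r\ge4$ and $d\ge11$. The product rate is not always optimal in this range. For $r=4$, the third part of Theorem 1 gives $\bar D\le(2+\sqrt3)\sqrt d$, which is below $c_4\kappa(d)\sim3.75\sqrt d$ for large $d$. We also leave open whether $C=C_{\rm lin}$ on these multigraphs.

## V. Achievability Proofs

A *template* is a linear two-server PIR scheme for $r$ messages of $\ell$ symbols with the following form. Each answer is a list of blocks of fixed sizes, and the user can decode from one linear combination of each block. These combinations may depend on the request and on the user's randomness. Let $m_1,\dots,m_p$ be the block sizes of the two servers together.

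**Lemma 1.** *If all $m_u\le d+1$, then a template gives a linear local PIR scheme on $G^{(r)}$ with $\bar D\le\frac1\ell\sum_{u=1}^p\kappa(m_ud)$.*

**Proof:** The function $m_ud/t+t-1$ is nondecreasing on the integers $t\ge d$, so it has a minimizer $t_u\le d$. Let $M$ be a common multiple of the $t_u$, and split every message into $2M$ segments of $\ell$ symbols. On each edge, fix $M$ segments in which one end plays the first server of the template. The other end plays this role in the remaining $M$ segments.

Let $\theta=(e,k)$. The user generates an independent instance of the template for every segment of every edge meeting $e$. The index used is $k$ on $e$, and $1$ on the other edges. Each end $n$ of $e$ receives the queries for its own roles on its $d$ edges. Their joint law does not depend on $(e,k)$, so local privacy holds.

For each $u$, server $n$ now has $M$ blocks of kind $u$ per edge. It lists these $dM$ blocks by cycling through its edges in a fixed order, and cuts the list into groups of $t_u$. The blocks in a group come from distinct edges. The server returns the vector sum of each group, which is $m_udM/t_u$ symbols in total.

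Exactly $M$ groups contain a block of $e$. For each of them, the user needs one linear combination of that block. It downloads the same combination of each of the other $t_u-1$ blocks from the far end of the corresponding edge, and subtracts. These far ends do not store $W_\theta$, so no privacy constraint applies to them.

The two ends together account for $2M\sum_u\kappa(m_ud)$ symbols, and $L=2M\ell$. ∎

**Proof of Theorem 1:** We apply Lemma 1 to three templates.

1. The scheme of [2] has $\ell=2^r$ and downloads $2(2^r-1)$ symbols. We treat each symbol as a block.
2. With $\ell=1$, the first server returns all $r$ messages as one block, and the second returns nothing.
3. With $\ell=2$, the user randomly and independently orders the symbols of each message $j$ as $(a_j,a_j')$. The first server returns the blocks $(a_1+\dots+a_r)$ and $(a_1,\dots,a_{r-1})$. The second returns $a_k'+\sum_{j\ne k}a_j$. Each query is a uniform choice of one symbol per message, so the template is private. From the long block, the user takes $a_k$ if $k<r$, and $a_1+\dots+a_{r-1}$ if $k=r$. In either case it learns $a_k$, and then $a_k'$. ∎

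## VI. Converse Proofs

We begin with two lemmas about a single server. Let $\mathcal W=(\mathbf W_1,\dots,\mathbf W_d)$ be its bundles, and let $A$ be a function of $\mathcal W$. A *helper vector* for $e\in[d]$ is a tuple $Y=(Y_f)_{f\ne e}$ in which $Y_f$ is a function of $\mathbf W_f$.

**Lemma 2.** *Let $\mathcal T=[d-1]$. There exist numbers $h_e$ with $\sum_eh_e\le dH(A)$, and finite-valued random variables $B_e^t$ jointly distributed with $\mathcal W$, such that for every $e$ and every helper vector $Y$ for $e$,*
$$h_e+\sum_{f\ne e}H(Y_f)\ge\sum_{t\in\mathcal T}\Big[\frac d{t(t+1)}I(\mathbf W_e;B_e^t)+I(\mathbf W_e;A,Y\mid B_e^t)\Big].\tag{3}$$

**Lemma 3.** *If $q\ge d$ and $A$ is linear, then the conclusion of Lemma 2 holds with $\mathcal T=\{1,2,\dots\}$ for all linear helper vectors.*

The proofs are in Appendices A and B. It is essential that $h_e$ and $B_e^t$ do not depend on $Y$. In the schemes of Section V, one may think of $B_e^t$ as the blocks of edge $e$ that lie in groups of size at most $t$.

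We now prove Theorems 2 and 3 together, using Lemma 3 for a linear scheme and Lemma 2 otherwise. We in fact bound the download with each $H(A_n^{[\theta]})$ replaced by $H(A_n^{[\theta]}\mid\mathcal Q)$. For a linear scheme, this quantity is an average of ranks, and decodability is an inclusion of row spaces. Neither changes under a finite field extension, so we may assume $q\ge d$.

### A. Reduction to One Bundle

Fix $\theta=(e,k)$ with $e=\{i,j\}$. Let $\Omega$ consist of $\mathcal Q$ and all bundles stored at neither $i$ nor $j$, and condition on a value of $\Omega$.

Since $G$ is triangle-free, each remaining server is adjacent to at most one of $i,j$. For $n\in e$, the answers of the other neighbors of $n$ therefore form a helper vector $Y^n$ for $e$ at server $n$. In the linear case, it is linear after known constants are removed. All other answers from outside $e$ are constant.

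Put $X_n=(A_n^{[\theta]},Y^n)$, and write $W_k=W_{e,k}$ and $W_J=(W_{e,l})_{l\in J}$. Then $X_i$ and $X_j$ determine $W_k$, and they are conditionally independent given $\mathbf W_e$.

For every server and query value, fix the $h_e$ and $B_e^t$ supplied by the lemma. We use $\langle\cdot\rangle$ for the following operation: sum a quantity over the two ends $n\in e$, average over $\theta$ and $\Omega$, and divide by $L$. Define
$$b_t=\langle I(\mathbf W_e;B_e^t)\rangle,\qquad z_t=\langle I(\mathbf W_e;X_n\mid B_e^t)\rangle.$$
By local privacy, the query to server $n$ has the same law on all $d$ of its edges. Summing over these edges and using $\sum_eh_e\le dH(A)$ shows that the ends of the requested edge contribute at least $\langle h_e\rangle$ to $\bar D$. Conditioning on $\Omega$ can only reduce the entropies of the other answers. Hence (3) gives
$$\bar D\ge\sum_{t\in\mathcal T}\Big(\frac d{t(t+1)}b_t+z_t\Big).\tag{4}$$

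### B. Consequences of Decodability and Privacy

For $m\in[r]$, let $\langle\cdot\rangle_m$ also average over a uniform $(m-1)$-subset $J$ of $[r]\setminus\{k\}$. Define
$$\epsilon_m=\langle I(W_k;X_n\mid W_J)\rangle_m,\qquad \nu_m=\langle I(\mathbf W_e;X_n\mid W_J)\rangle_m,$$
$$g_m=\nu_m+\epsilon_1+\dots+\epsilon_{m-1}.$$
Decodability and conditional independence give
$$L=I(W_k;X_i\mid W_J)+I(W_k;X_j\mid X_i,W_J)\le I(W_k;X_i\mid W_J)+I(\mathbf W_e;X_j\mid W_J).$$
Adding the same inequality with $i$ and $j$ exchanged yields $\epsilon_m+\nu_m\ge2$. Since $\nu_m\ge\epsilon_m$, we also have $\nu_m\ge1$. With $S_m=\epsilon_1+\dots+\epsilon_m$ and $S_0=0$, these become
$$g_m\ge2+2S_{m-1}-S_m,\qquad g_m\ge1+S_{m-1}.\tag{5}$$
Independence of the messages gives $\epsilon_2\ge\epsilon_1$ when $r\ge2$.

Next, fix $t$ and abbreviate $B=B_e^t$. The joint law of $(\mathbf W_e,B)$ depends on $\Omega$ only through the query to $n$, whose law does not depend on $k$. Thus, for each fixed set $K\subseteq[r]$, the mean of $I(W_K;B)$ is the same for every requested $k$. Let $\varphi_m$ be the average of $\langle I(W_K;B)\rangle$ over all $m$-subsets $K$, so that $\varphi_0=0$.

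By the chain rule, adding $B$ as an observation increases either mutual information below, and the part of $X_n$ not accounted for by $B$ contributes at most $I(\mathbf W_e;X_n\mid B)$:
$$I(W_k;X_n\mid W_J)\le I(W_k;B\mid W_J)+I(\mathbf W_e;X_n\mid B),$$
$$I(\mathbf W_e;X_n\mid W_J)\le I(\mathbf W_e;B\mid W_J)+I(\mathbf W_e;X_n\mid B).$$
For uniform $k$, both $J$ and $J\cup\{k\}$ are uniform sets of their sizes. Averaging therefore gives
$$\epsilon_m\le\varphi_m-\varphi_{m-1}+z_t,\qquad \nu_m\le b_t-\varphi_{m-1}+z_t.$$
The $\varphi$ terms cancel in $g_m$, and we obtain
$$b_t+mz_t\ge g_m\qquad\text{for all }t\in\mathcal T,\ m\in[r].\tag{6}$$

### C. Combining the Inequalities

Take $x>0$ and $\sqrt2\,x\le y\le\frac32x$. Put $F_0=0$, $F_1=x$, $F_2=y$, and $F_m=x+F_{m-1}/2$ for $m\ge3$. Then $F_m=2x-2^{2-m}(2x-y)$ for $m\ge2$. Define
$$w_m=2F_m-F_{m-1}-F_{m+1}\quad(1\le m<r),\qquad w_r=F_r-F_{r-1},$$
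so that $\sum_mw_m\min(a,m)=F_a$ for every $a\in[r]$. We claim that all $w_m\ge0$, and that
$$\sum_{m=1}^rw_mg_m\ge F_r.\tag{7}$$

For $r=1$, this follows from $g_1\ge1$.

For $r=2$, we have $w_1=2x-y\ge w_2=y-x>0$. By (5), $g_1\ge1$ and $g_1+g_2\ge3$. The sum in (7) is thus at least $3w_2+(w_1-w_2)=y$.

For $r\ge3$, the weights are
$$w_1=2x-y,\quad w_2=\tfrac32y-2x,\quad w_m=2^{1-m}w_1\ \ (3\le m<r),\quad w_r=2^{2-r}w_1,$$
and all are nonnegative. Use the first bound in (5) for $m<r$, and the second for $m=r$. The terms with $m\ge3$ telescope to $w_1(1-2^{2-r}+S_2/2)$. Hence
$$\sum_mw_mg_m\ge w_1(3-2^{2-r})+2w_2+\Big(\frac{w_1}2-w_2\Big)(\epsilon_2-\epsilon_1)=F_r+(3x-2y)(\epsilon_2-\epsilon_1).$$
The last product is nonnegative, which proves (7).

To connect (7) with (4), let $u_t=t(t+1)/d$ and
$$P(a)=\sum_{t\in\mathcal T}\min(1,a/u_t).$$
Define $\psi(0)=0$ and $\psi(m)=\inf_t(b_t+mz_t)$ for $m\in[r]$. Extend $\psi$ linearly between integers, and as a constant beyond $r$. This function is concave and nondecreasing, and it lies below every line $u\mapsto b_t+uz_t$. Thus $\psi(u)=\sum_{a=1}^r\mu_a\min(u,a)$ for some $\mu_a\ge0$.

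Suppose that $P(a)\ge F_a$ for all $a\in[r]$. Then (4), (6) and (7) give
$$\bar D\ge\sum_{t\in\mathcal T}\frac{\psi(u_t)}{u_t}=\sum_a\mu_aP(a)\ge\sum_a\mu_aF_a=\sum_mw_m\psi(m)\ge F_r.\tag{8}$$

### D. Proof of the Converse in Theorem 2

Here $\mathcal T=\{1,2,\dots\}$. Let $t_0$ be the first $t$ with $u_t\ge a$. Then $P(a)=t_0-1+ad/t_0\ge\kappa(ad)$.

Take $x=\kappa(d)$ and $y=T_2$, so that $F_m=T_m$. By (2), $\kappa(2d)\ge\sqrt2\,\kappa(d)$, so this choice is admissible. The conditions $P(1)\ge F_1$ and $P(2)\ge F_2$ are immediate. By (2),
$$F_3\le(2+\sqrt2)\sqrt d-\tfrac98\le\kappa(3d),\qquad F_m<2\kappa(d)\le\kappa(4d)\quad(m\ge4).$$
Since $P$ is nondecreasing, (8) applies and gives $\bar D\ge T_r$. ∎

### E. Proof of the Converse in Theorem 3

The bound is negative for $d=1$, so let $d\ge2$. Here $\mathcal T=[d-1]$. The omitted terms with $t\ge d$ sum to at most $a$, so $P(a)\ge2\sqrt{ad}-1-a$.

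Take $x=2\sqrt d-\frac52$ and $y=\sqrt2\,x$, so that $F_m=\gamma_mx$. For $1\le a\le4$, we have $1+a\le\frac52\sqrt a$, and hence $P(a)\ge\sqrt a\,x$. Also, $\gamma_a\le\sqrt a$ for $a\le3$, and $\gamma_a<2$ for all $a$. Since $P$ is nondecreasing, (8) applies and gives $\bar D\ge\gamma_rx\ge2\gamma_r\sqrt d-5$. ∎

## References

[1] B. Chor, E. Kushilevitz, O. Goldreich, and M. Sudan, "Private information retrieval," *J. ACM*, 1998.

[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, 2017.

[3] N. Raviv, I. Tamo, and E. Yaakobi, "Private information retrieval in graph-based replication systems," *IEEE Trans. Inf. Theory*, vol. 66, no. 6.

[4] K. Banawan and S. Ulukus, "Private information retrieval from non-replicated databases," *IEEE ISIT*, 2019.

[5] B. Sadeh, Y. Gu, and I. Tamo, "Bounds on the capacity of private information retrieval over graphs," *IEEE Trans. Inf. Forensics Security*, 2023.

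[6] X. Kong, S. Meel, T. J. Maranzatto, I. Tamo, and S. Ulukus, "New capacity bounds for PIR on graph and multigraph-based replicated storage," *IEEE Trans. Inf. Theory*, 2026.

[7] S. Meel, M. Nomeir, and S. Ulukus, "Local private information retrieval: A new privacy perspective for graph-based replicated systems," arXiv:2605.10872.

[8] S. Meel, M. Nomeir, and S. Ulukus, "Local private information retrieval for graph-based replicated systems," arXiv:2608.31150.

[9] M. Nomeir, S. Meel, and S. Ulukus, "Private information retrieval with arbitrary privacy requirements: Introduction and capacity results," arXiv:2609.15875.

[10] K. Banawan and S. Ulukus, "Asymmetry hurts: Private information retrieval under asymmetric traffic constraints," *IEEE Trans. Inf. Theory*, 2019.

[11] N. Prakash and M. N. Krishnan, "The storage-repair-bandwidth trade-off of exact repair linear regenerating codes for the case $d=k=n-1$," arXiv:1501.03983.

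[12] M. Elyasi, S. Mohajer, and R. Tandon, "Linear exact repair rate region of $(k+1,k,k)$ distributed storage systems: A new approach," *IEEE ISIT*, 2015.

[13] I. M. Duursma, "Shortened regenerating codes," *IEEE Trans. Inf. Theory*, 2019.

[14] C. Tian, "Exact storage–repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes," arXiv:2611.40189.

[15] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, 1975.

[16] G. Harder and M. S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves," *Math. Ann.*, 1975.

[17] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.

[18] S. Beigi and A. Gohari, "Monotone measures for non-local correlations," *IEEE Trans. Inf. Theory*, 2015.

## Appendix

### A. Proof of Lemma 2

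The same variables $B^t$ will serve for every $e$. Set $B^1=A$. For $t=2,\dots,d$, let $B^t=(B^{t-1},Z_t)$, where $Z_t$ maximizes
$$(t-1)\sum_{f=1}^dI(\mathbf W_f;Z\mid B^{t-1})-t\,I(\mathcal W;Z\mid B^{t-1})\tag{9}$$
over all finite-valued $Z$ jointly distributed with $(\mathcal W,B^{t-1})$.

The maximum is attained. Indeed, for each value of $B^{t-1}$, the objective is the average of a continuous function of the posterior law of $\mathcal W$, with the mean posterior fixed. Carathéodory's theorem bounds the alphabet of $Z$, and compactness applies.

For every $t\in[d]$ and every further finite-valued $Z$, we have
$$(t-1)\sum_fI(\mathbf W_f;Z\mid B^t)\le t\,I(\mathcal W;Z\mid B^t).\tag{10}$$
This is trivial for $t=1$. For $t\ge2$, a violation would make $(Z_t,Z)$ better than $Z_t$ in (9).

*The numbers $h_e$.* Let $p_{e,t}=I(\mathbf W_e;B^t)$ and $p_{e,0}=0$, and define
$$h_e=d\sum_{t=1}^d\frac{p_{e,t}-p_{e,t-1}}t=p_{e,d}+\sum_{t=1}^{d-1}\frac d{t(t+1)}p_{e,t}.\tag{11}$$
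Write $\Delta_t=\sum_e(p_{e,t}-p_{e,t-1})$. The maximum in (9) is nonnegative, so $\Delta_t/t\le\Delta_t-I(\mathcal W;Z_t\mid B^{t-1})$ for $t\ge2$. Summing and adding $\Delta_1$ gives
$$\frac1d\sum_eh_e\le\sum_eI(\mathbf W_e;B^d)-I(\mathcal W;B^d)+H(A)\le H(A),$$
where the last step uses the independence of the bundles.

*The helper bound.* Fix $e$ and $Y$, and put
$$s_t=\sum_{f\ne e}H(Y_f\mid B^t),\qquad\tau_t=s_t-H(Y\mid\mathbf W_e,B^t).$$
Since $B^t$ contains $A$ and $s_t\ge H(Y\mid B^t)$, we have $\tau_t\ge I(\mathbf W_e;A,Y\mid B^t)$.

For $t<d$, draw $Z'$ from the conditional law of $Z_{t+1}$ given $(Y,\mathbf W_e,B^t)$, conditionally independently of $\mathcal W$. With $\delta=p_{e,t+1}-p_{e,t}$, data processing gives
$$\sum_fI(\mathbf W_f;Z'\mid B^t)\ge\delta+s_t-s_{t+1},$$
while
$$I(\mathcal W;Z'\mid B^t)=I(Y,\mathbf W_e;Z_{t+1}\mid B^t)=\delta+(s_t-\tau_t)-(s_{t+1}-\tau_{t+1}).$$
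Substituting these into (10) yields
$$t(\tau_t-\tau_{t+1})\le s_t-s_{t+1}+p_{e,t+1}-p_{e,t}.\tag{12}$$

For $t=d$, apply (10) with $Z=Y$. Its left side is at least $(d-1)\big(\tau_d+H(Y\mid B^d)\big)$, and its right side is $dH(Y\mid B^d)$. Hence $(d-1)\tau_d\le H(Y\mid B^d)\le s_d$. Adding this to (12) for $t=1,\dots,d-1$, we obtain
$$\sum_{t=1}^{d-1}\tau_t\le s_1+p_{e,d}-p_{e,1}\le\sum_{f\ne e}H(Y_f)+p_{e,d}.$$
Together with (11), this is (3). ∎

### B. Proof of Lemma 3

We identify a linear function with its space of linear forms. Let $V_f$ be the space of forms on $\mathbf W_f$, let $U\subseteq\bigoplus_fV_f$ be the space of $A$, and let $\pi_f$ be the projection onto $V_f$. Choose distinct $\zeta_1,\dots,\zeta_d\in\mathbb F_q$.

Consider polynomials $\xi(\zeta)$ of degree less than $t$ with coefficients in $U$. Let $K_t$ be the space of those satisfying $\pi_f\xi(\zeta_f)=0$ for all $f$. Let $K_{t,e}$ be the space of those satisfying this for all $f\ne e$. Define
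$$B_e^t=\{\pi_e\xi(\zeta_e):\xi\in K_{t,e}\}\subseteq V_e,\qquad h_e=\sum_{t\ge1}\frac d{t(t+1)}\dim B_e^t.$$

*The numbers $h_e$.* Put $k_t=\dim K_t$ and $n_t=k_{t+1}-k_t$. Then $k_0=k_1=0$ and $\dim B_e^t=\dim K_{t,e}-k_t$. Evaluation of $K_{t+1}$ at $\zeta_e$ has kernel $(\zeta-\zeta_e)K_{t,e}$. Its image therefore has dimension $n_t-\dim B_e^t$.

The coefficients of $\zeta^u$ in the members of $K_{u+1}$ form a subspace of $U$ of dimension $n_u$. These subspaces are nested, because $\zeta K_u\subseteq K_{u+1}$. We can thus choose $n_t$ members of $K_{t+1}$ with linearly independent leading coefficients, of which $n_u-n_{u-1}$ have degree $u$, for each $u\in[t]$.

Write these polynomials as the rows of a matrix. Independence of the leading coefficients gives a nonzero $n_t\times n_t$ minor of degree
$$\sum_{u=1}^tu(n_u-n_{u-1})=tk_{t+1}-(t+1)k_t.$$
At $\zeta_e$, the matrix has rank at most $n_t-\dim B_e^t$. After invertible constant row operations, at least $\dim B_e^t$ rows are divisible by $\zeta-\zeta_e$, so the minor vanishes there to at least that order. Counting its roots gives
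$$\frac1{t(t+1)}\sum_e\dim B_e^t\le\frac{k_{t+1}}{t+1}-\frac{k_t}t.$$
The right side telescopes, and $k_t/t\le\dim U=H(A)$. Hence $\sum_eh_e\le dH(A)$.

*The helper bound.* Given subspaces $Y_f\subseteq V_f$ for $f\ne e$, let
$$U'=\{v\in U:\pi_fv\in Y_f\text{ for all }f\ne e\}.$$
The forms on $\mathbf W_e$ that can be computed from $(A,Y)$ are exactly those in $\pi_eU'$. Consequently,
$$I(\mathbf W_e;A,Y\mid B_e^t)=\dim\pi_eU'-\dim(\pi_eU'\cap B_e^t).\tag{13}$$

Let $M_t$ consist of the members of $K_{t,e}$ with coefficients in $U'$. Each $f\ne e$ imposes at most $\dim Y_f$ linear conditions, so
$$\dim M_t\ge t\dim U'-\sum_{f\ne e}\dim Y_f.$$
Evaluation of $M_t$ at $\zeta_e$ has kernel $(\zeta-\zeta_e)M_{t-1}$. Its image is thus a subspace of $U'$ of dimension $\dim M_t-\dim M_{t-1}$, and $\pi_e$ maps this image into $B_e^t$. It follows that (13) is at most $\dim U'-\dim M_t+\dim M_{t-1}$.

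Summing over $t\le T$ gives at most $T\dim U'-\dim M_T\le\sum_{f\ne e}H(Y_f)$. Letting $T\to\infty$ and adding $h_e$ to both sides proves (3). ∎

### C. Equality in Theorem 2 and Proof of Corollary 1

Direct evaluation of (1) gives Table II.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\frac32\kappa(d)$ | 3/2 | 3 | 15/4 | 9/2 | 21/4 | 6 | 13/2 | 7 | 15/2 | 8 |
| $\kappa(2d)$ | 2 | 3 | 4 | 14/3 | 16/3 | 6 | 13/2 | 7 | 15/2 | 8 |

*Table II: The two terms in $T_2$.*

For $d\le10$, we therefore have $T_r=c_r\kappa(d)$, which the first part of Theorem 1 achieves. The same is true for $r=1$ and every $d$.

For $d\ge11$, the integer nearest to $\sqrt{2d}$ is at least 5, so
$$\kappa(2d)\le2\sqrt{2d}-\tfrac{19}{20}<3\sqrt d-\tfrac32\le\tfrac32\kappa(d).$$
Thus $T_2=\kappa(2d)<c_2\kappa(d)$ and $T_3=\kappa(d)+\frac12\kappa(2d)<c_3\kappa(d)$. The second and third parts of Theorem 1 achieve these values.

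Finally, $T_2\ge\sqrt2\,\kappa(d)$ implies $T_r\ge\gamma_r\kappa(d)$. For $r\ge4$, we have $\gamma_r>1.85$ and $c_r-\gamma_r=(6-4\sqrt2)2^{-r}$. Hence $c_r\kappa(d)/T_r\le c_r/\gamma_r<1+2^{-r}/5$. ∎
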